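# How fast must a linear pricing model forget? A sharp threshold for exponential smoothing under misspecified demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller facing an unknown, stationary demand curve fits a line to past sales by exponentially smoothed least squares. At each stage the seller charges the fitted optimal price and a perturbation of it. We determine how fast old data must be discounted. We assume the curvature condition of Besbes and Zeevi (2015), a nonzero second derivative of demand at the optimal price, and sub-Gaussian shocks with full support.

Let the smoothing constant at stage $i$ be asymptotic to $k(\log i)/i$, with perturbations of the order of its fourth root. For an explicit $k_*$, the regret over $T$ periods is $T^{3/4+\sqrt{1-k/k_*}/4+o(1)}$ when $k<k_*$, and of exact order $\sqrt{T\log T}$ when $k>k_*$. The exponent thus jumps from $3/4$ to $1/2$.

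The logarithm cannot be removed by any deterministic monotone schedule whose perturbations are at least of the order of the fourth root of its smoothing constant. If such a schedule has regret $o(\sqrt{T\log T})$ for a single demand curve, even a linear one, then its regret is $T^{1-o(1)}$ for every curve satisfying our assumptions.

**Keywords:** model misspecification, dynamic pricing, exponential smoothing, regret lower bounds, phase transition.

## 1 Introduction

William James (1890) observed:

> *"In the practical use of our intellect, forgetting is as important a function as recollecting."*

In pricing, the usual reason to forget is that the market changes. A seller with a misspecified model has a second reason. A line describes a curved demand function only locally, so sales recorded at abandoned prices distort the fit even in a stationary market. This paper measures how much forgetting that requires, and what it costs.

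### 1.1 The problem and key questions

Besbes and Zeevi (2015), henceforth BZ, study a monopolist who alternates between fitting a linear demand model and pricing near its optimum. Under a curvature condition on the true demand, they obtain regret $O((\log T)^2\sqrt T)$, and they conjecture that the logarithmic factor is unnecessary.

The policy they analyze recalibrates rarely and keeps only its latest batch of data. In their Section 5.2 they describe it as an extreme form of exponential smoothing, a method widely used in revenue management. They report simulations in which a policy that keeps all data stays sensitive to its initial price, and they leave the analysis of exponential smoothing open.

We take up that problem for policies that recalibrate after every pair of prices. Which rates of smoothing preserve the sufficiency of the linear model? How far can the regret bound be improved with the best rate?

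### 1.2 Main findings and qualitative insights

Write $\kappa_i$ for the share of the total weight given to the newest data at stage $i$, and $\delta_i$ for the price perturbation. Schedules are deterministic, newer data never weigh less than older data, and perturbations do not increase. A schedule is *balanced* if $\delta_i$ is at least a constant times $\kappa_i^{1/4}$, the counterpart of the tuning rule in BZ. We keep their curvature condition and assume sub-Gaussian shocks with full support. Demand is *curved* if its second derivative is nonzero at the optimal price.

Our first result is a lower bound (Theorem 1). For linear demand, a balanced schedule with $\kappa_i$ of order $1/i$ attains regret $O(\sqrt T)$. But any balanced schedule with regret $o(\sqrt{T\log T})$ for even one demand curve has regret $T^{1-o(1)}$ for every curved one.

Our second result locates the boundary (Theorem 2). Let demand be curved, $\kappa_i\sim k(\log i)/i$ and $\delta_i\asymp\kappa_i^{1/4}$. Then

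$$
\text{regret}=\begin{cases}T^{\frac34+\frac14\sqrt{1-k/k_*}+o(1)},&0<k<k_*,\\[2pt] \Theta(\sqrt{T\log T}),&k>k_*.\end{cases}
$$

The threshold $k_*$ depends only on the curvature of demand at the optimal price. For each curved demand function, balanced smoothing can therefore reduce the factor $(\log T)^2$ to $\sqrt{\log T}$, and no further.

Both results come from one mechanism. When the pricing error is much larger than the perturbation, prices can move in jumps separated by long plateaus. Each jump removes a fixed fraction of the error. It also generates so much price variation that it dominates the regression, and the next jump must wait until that variation has been forgotten.

**The remainder of the paper.** After a review of related work, Section 2 sets up the problem. Section 3 treats the speed of the price process, Section 4 gives the regret results, and Section 5 discusses their scope. Proofs are in Appendices A and B.

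### 1.3 Review of related work

For well-specified models, the benchmark order $\sqrt T$ and policies that attain or approach it are due to Broder and Rusmevichientong (2012), den Boer and Zwart (2014) and Keskin and Zeevi (2014). Discounting is used to track changing demand by den Boer (2015) and Keskin and Zeevi (2017). Keskin and Zeevi (2018) use limited memory to counter incomplete learning. Here demand does not change, and the need to forget comes from misspecification.

The closest work is BZ, from which we take the model, the two-price design and the contraction property of the tangent-line price map. Cho and Libgober (2022) give a recursive linear-model algorithm that learns the optimal price to a prescribed accuracy. Light and Wang (2026) extend batch recalibration to competing sellers and obtain mean squared price error $T^{-1/2}$ up to logarithms. Nambiar et al. (2019) study misspecified feature effects, and Wu and Zeevi (2026) study omitted competitor prices. To our knowledge, none of this work identifies the necessary rate of smoothing or the regret below that rate.

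Quiet periods interrupted by abrupt moves are known in adaptive control as bursting or intermittence (Anderson 1985, España and Praly 1993). They also occur in economics as escapes from self-confirming equilibria (Cho et al. 2002). Our plateaus are related to both. What we add is their length and the size of the jumps, with enough precision to determine the regret.

## 2 Problem Formulation

### 2.1 The model

Demand in period $t$ is $D_t=\lambda(p_t)+\varepsilon_t$. Base prices lie in $[p^{(l)},p^{(h)}]\subset[0,\infty)$, and perturbations are at most $\bar\delta$. On $[p^{(l)},p^{(h)}+\bar\delta]$, the function $\lambda$ is positive and twice continuously differentiable, with $\lambda'<0$. Revenue $r(p)=p\lambda(p)$ is maximized at $p^*\in(p^{(l)},p^{(h)})$. The following holds throughout.

**Assumption 1.**

*i.) The shocks are i.i.d. with support $\mathbb R$, and for some $\sigma$ they satisfy $\mathbb E\exp(s\varepsilon_1)\le\exp(s^2\sigma^2/2)$ for all real $s$.*

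*ii.) $\bar\gamma:=\max_p\lambda(p)|\lambda''(p)|/(2\lambda'(p)^2)<1$.*

Part i.) covers normal shocks. Part ii.) is the condition of BZ. We call $\lambda$ *curved* if $\lambda''(p^*)\ne0$, and then define

$$
\gamma=\frac{\lambda(p^*)\lambda''(p^*)}{2\lambda'(p^*)^2},\qquad \rho=\frac{\gamma}{2-\gamma},\qquad L=\log\frac1{|\rho|}>0,\qquad k_*=\frac1{64L}. \tag{1}
$$

**Example 1.** Exponential demand has $\gamma=1/2$, $\rho=1/3$ and $k_*=1/(64\log3)$. Every curved log-concave demand function satisfying Assumption 1 has $-1<\gamma\le1/2$. Hence $|\rho|\le1/3$ and $k_*<1/70$ for all such functions.

### 2.2 Performance metric

The regret of a policy $\pi$ is $R(\pi,T)=Tr(p^*)-\mathbb E\sum_{t\le T}p_tD_t$.

The tangent to $\lambda$ at $p$ recommends the price $H(p)=p/2-\lambda(p)/(2\lambda'(p))$. Direct calculation gives $H(p^*)=p^*$, $H'(p^*)=\gamma$, $|H'|\le\bar\gamma$ and $r'(p)=2|\lambda'(p)|(H(p)-p)$. Consequently

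$$
R(\pi,T)\asymp\sum_{t\le T}\mathbb E(p_t-p^*)^2, \tag{2}
$$

where $\asymp$ denotes equality up to positive constant factors.

### 2.3 The class of pricing policies

A *schedule* consists of deterministic weights $1=w_1\le w_2\le\cdots$ and perturbations $\bar\delta\ge\delta_1\ge\delta_2\ge\cdots>0$. Let $\mathcal P$ denote projection onto $[p^{(l)},p^{(h)}]$, and let $\hat p_1$ be any base price.

> **Smoothed semi-myopic policy $\pi$.** At each stage $i\ge1$:
>
> **Step 1: Pricing.** Charge $p_{2i-1}=\hat p_i$ and $p_{2i}=\hat p_i+\delta_i$.
>
> **Step 2: Recalibration.** Let $(\hat\alpha,\hat\beta)$ minimize $\sum_{j\le i}w_j\sum_{t\in\{2j-1,2j\}}(D_t-\alpha+\beta p_t)^2$.
>
> **Step 3: Reoptimization.** Set $\hat p_{i+1}=\mathcal P(\hat\alpha/(2\hat\beta))$ if $\hat\beta>0$, and $\hat p_{i+1}=p^{(h)}$ otherwise.

Put $W_i=\sum_{j\le i}w_j$ and $\kappa_i=w_i/W_i\ge1/i$. After division by $W_i$, the loss in Step 2 is $1-\kappa_i$ times the previous normalized loss plus $\kappa_i$ times the newest loss. This is exponential smoothing with smoothing constant $\kappa_i$. We call a schedule:

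- *balanced* if $\inf_i\delta_i^4/\kappa_i>0$;
- *regular* if $\kappa_i=i^{-1+o(1)}$ and $\delta_i=i^{-1/4+o(1)}$;
- *logarithmic with index $k>0$* if $\kappa_i\sim k(\log i)/i$ and $\delta_i\asymp\kappa_i^{1/4}$.

The effective memory is $1/\kappa_i$ stages, so the perturbations alone determine the slope with standard error of order $\sqrt{\kappa_i}/\delta_i$. Balance says that this error is at most of the order of the perturbation. BZ make the same choice when they take $\delta_i=I_i^{-1/4}$ for batches of size $I_i$.

Logarithmic schedules are balanced and regular. One example is $w_i=\exp\{(k/2)(\log i)^2\}$ with $\delta_i=\bar\delta((1+\log i)/i)^{1/4}$.

## 3 Speed of the price process

### 3.1 Theory

Define

$$
\tau_k=\tfrac18\big(1-\sqrt{1-k/k_*}\big)\quad\text{for }0\le k\le k_*,\qquad \tau_k=\tfrac14\quad\text{for }k>k_*.
$$

For $k\le k_*$, this is the smaller root of

$$
\tau(1/4-\tau)=kL. \tag{3}
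$$

**Proposition 1 (slow paths).** *Let $\lambda$ be curved. Let the schedule be regular, with $\limsup_i2\log W_i/(\log i)^2\le k$ for some $0\le k<k_*$. For each $\tau>\tau_k$ there are constants $c>0$ and $i_0$ such that, with positive probability,*

$$
\sum_{t\le2i}(p_t-p^*)^2\ge c\,i^{-2\tau}/\kappa_i\qquad\text{for all }i\ge i_0.
$$

*In particular, $R(\pi,T)\ge T^{1-2\tau_k-o(1)}$.*

**Proposition 2 (guaranteed speed).** *Let $\lambda$ be curved and the schedule logarithmic with index $k$. For each $0<\tau<\tau_k$ and $q>0$,*

$$
\mathbb P\{|\hat p_i-p^*|>i^{-\tau}\text{ for some }i\ge n\}=O(n^{-q}).
$$

*In particular, $p_t\to p^*$ almost surely.*

Prices are therefore consistent on both sides of the threshold. Only their speed changes.

### 3.2 Basic intuition underlying the threshold

This subsection is heuristic. Suppose the price has rested at $p^*+a$, with $|a|\gg\delta_i$, and then moves to $p^*+a'$. The data form two clusters, and the fitted line is nearly the chord joining them. The price can rest again only if that chord recommends $p^*+a'$. A short chord behaves like the tangent at its midpoint, so $a'\approx\gamma(a+a')/2$. This gives $a'\approx\rho a$.

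After the jump, the weighted price variance $v$ reaches order $a^2$ and then decays like $1/W_i$. The perturbations reveal that the fitted slope is wrong, but they move the price by only about $|a|\delta_i^2/v$. This displacement reaches $\delta_i$ when $v$ has fallen to $|a|\delta_i$. It then becomes a larger experiment than the perturbation, feeds on itself, and produces the next jump. A plateau therefore lasts until $W_i$ has grown by a factor of about $|a|/\delta_i$.

Now take $|a|=i^{-\tau}$ and $\log W_i\approx(k/2)(\log i)^2$. Each cycle increases $\log i$ by $(1/4-\tau)/k$ and increases $\log(1/|a|)$ by $L$. The exponent $\tau$ reproduces itself exactly when (3) holds.

As $k$ rises to $k_*$, the two roots of (3) meet at $1/8$ and then disappear. Beyond that point the error falls all the way to the scale of the perturbation. This explains the discontinuity.

## 4 Revenue optimality

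**Theorem 1 (lower bound).** *Let $\pi$ use a balanced schedule.*

*i.) If $R(\pi,T)=o(\sqrt{T\log T})$ for at least one demand function satisfying Assumption 1, then $R(\pi,T)=T^{1-o(1)}$ for every curved one. Hence, for every curved demand function,*

$$
\limsup_{T\to\infty}\frac{R(\pi,T)}{\sqrt{T\log T}}>0.
$$

*ii.) If $R(\pi,T)=O(\sqrt{T\log T})$ for at least one demand function satisfying Assumption 1, then for every $\epsilon>0$ there is a curved one for which $R(\pi,T)\ge T^{1-\epsilon}$ for all large $T$.*

The premise of part i.) holds for natural schedules. For example, $w_i=i$ and $\delta_i=\bar\delta i^{-1/4}$ give regret $O(\sqrt T)$ for every linear demand function (Remark A1). For balanced smoothing, then, rate optimality under correct specification forces nearly linear regret under any curvature at the optimum.

**Theorem 2 (exact regret).** *Let $\lambda$ be curved, and let $\pi$ use a logarithmic schedule with index $k$. For any initial price:*

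*i.) if $k<k_*$, then $\displaystyle\lim_{T\to\infty}\frac{\log R(\pi,T)}{\log T}=\frac34+\frac14\sqrt{1-k/k_*}$;*

*ii.) if $k>k_*$, then $R(\pi,T)\asymp\sqrt{T\log T}$.*

To attain the rate in part ii.), the seller needs only an upper bound on $k_*$. By Example 1, the single choice $k=1/70$ works for all curved log-concave demand functions satisfying Assumption 1. Theorem 1 ii.) shows that some such restriction on demand is unavoidable.

## 5 Discussion

### 5.1 Smoothing versus discarding

The linear model itself does not force the factor $\sqrt{\log T}$. The batch policy of BZ has regret $O(\sqrt T)$ when its batch sizes grow by a factor smaller than $\bar\gamma^{-4}$ (Remark A2). Under Assumption 1, this is a setting in which their conjecture holds.

For each curved demand function, a suitably tuned policy that recalibrates rarely and discards old batches thus achieves a rate that no balanced smoothed policy can match. Discarding erases a price jump at once, whereas smoothing needs about $\log(|a|/\delta_i)$ memory lengths to do so.

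### 5.2 Modeling assumptions and directions for future research

The results are asymptotic, and their constants depend on the demand curve and the policy. Since $k_*$ is small for common curves, the discontinuity should not be expected to show at ordinary horizons.

The event in Proposition 1 may have small probability. It is, however, typical for a seller with a long history at an incumbent price. If the first $s_0$ stages use a fixed base price $p^*+a$, with $a\ne0$ small enough, the same proof shows that its probability tends to one as $s_0\to\infty$.

Theorem 1 does not cover unbalanced or data-dependent schedules, although Proposition 1 does not require balance. At $k=k_*$, Proposition 2 gives regret at most $T^{3/4+o(1)}$, and we do not determine the exact order.

## A Proofs for Sections 3 and 4

**Preliminaries.** Positive constants $c,C$ may change from line to line, and $\|\cdot\|_q$ is the $L^q$ norm.

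Let $\mu_i$ give mass $w_j/(2W_i)$ to each price of each stage $j\le i$. Write $m_i$ and $v_i$ for its mean and variance, and put $J_i=W_iv_i$. The variance within stages gives $v_i\ge\delta_i^2/4$. Set $W_0=J_0=m_0=0$ and

$$
z_i=\hat p_i+\delta_i/2-m_{i-1},\qquad b_i=(1-\kappa_i)z_i^2+\delta_i^2/4 .
$$

Then

$$
m_i=m_{i-1}+\kappa_iz_i,\qquad J_i=J_{i-1}+w_ib_i,\qquad g_i:=1-\frac{J_{i-1}}{J_i}=\frac{\kappa_ib_i}{v_i}. \tag{A1}
$$

For a regular schedule, $\kappa_i/v_i\to0$, $g_i\to0$, $v_{i+1}/v_i\to1$ and $J_i\to\infty$, uniformly over sample paths.

Let $\ell_i(p)=\alpha_i-\beta_ip$ be the projection of $\lambda$ onto affine functions in $L^2(\mu_i)$. It is the fit that the realized prices would produce without shocks. Put

$$
x_i=\frac{\alpha_i}{2\beta_i},\qquad X_i=x_i-p^*,\qquad M_i=m_i-p^*,\qquad N_i=|\hat p_{i+1}-\mathcal P(x_i)|.
$$

Both prices of stage $i+1$ lie within $|X_i|+N_i+\delta_{i+1}$ of $p^*$. The next four lemmas are proved in Appendix B.

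**Lemma A1 (contraction).** *The $X_i$ are uniformly bounded, and $\min|\lambda'|\le\beta_i\le\max|\lambda'|$. Let $\lambda$ be curved, $F>0$, $0\le\zeta\le1/6$ and $0\le j_0<i$. If the prices of each stage $j\in(j_0,i]$ lie within $F(W_i/W_j)^\zeta$ of $p^*$, then*

$$
|X_i|\le\sqrt{\bar\gamma}\,F+\frac C{v_i}\Big(F^3\bar\gamma^{1/(4\zeta)}+\frac{W_{j_0}}{W_i}\Big).
$$

*Here $C$ depends only on $\lambda$, and $\bar\gamma^{1/(4\zeta)}$ is read as $0$ when $\zeta=0$.*

**Lemma A2 (noise).** *Let $\bar\kappa_n=\kappa_n+W_n^{-1}\sum_{j=2}^nw_j\kappa_{j-1}$. If $n'\le n$, $W_n\le4W_{n'}$ and $q\ge2$, then*

$$
\Big\|\max_{n'\le i\le n}N_i\Big\|_q\le C_q\sqrt{\bar\kappa_n}/\delta_n .
$$

For $0<\xi<1/8$, define

$$
\eta_i=i^{-1/4+\xi},\qquad\mathcal G_n=\{N_i+\delta_{i+1}\le\eta_i\text{ for all }i\ge n\}.
$$

A regular schedule has $\bar\kappa_n\le\kappa_n(1+\sum_{j<n}\kappa_j)=n^{-1+o(1)}$. Lemma A2, Markov's inequality and a union bound then give

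$$
\mathbb P(\mathcal G_n^c)=O(n^{-q})\quad\text{for every }q. \tag{A2}
$$

In the next two lemmas, $\lambda$ is curved, and a regular schedule and $\xi$ are fixed. Put $\theta=1-\gamma/2\in(1/2,3/2)$.

**Lemma A3 (one step).** *Consider a sequence of stages $i\to\infty$, paths in $\mathcal G_i$ and numbers $a\to0$, with $\eta_i=o(a)$ and $|X_i|+|M_i|+\sqrt{v_i}=O(a)$. Then*

$$
X_{i+1}-X_i=-g_{i+1}\big[\theta(X_i-\rho M_i)+o(a)\big]+O\big(\kappa_{i+1}(|z_{i+1}|+v_i)\big).
$$

Fix $\theta_0$ with $1/2<\theta_0<\min\{\theta,1\}$, and $\nu$ with $(1-\theta_0)/\theta_0<\nu<1$. Call stage $s$ *$Z$-settled* if

$$
|X_s|\le2|M_s|\qquad\text{and}\qquad v_s\le M_s^2Z^{-\nu}.
$$

**Lemma A4 (one cycle).** *For every $\omega>0$ there is $Z_0$ with the following property. On $\mathcal G_s$, suppose stage $s$ is $Z$-settled, and $a=M_s$ satisfies*

$$
|a|\le1/Z_0,\qquad Z_0\le Z\le|a|s^{1/4-2\xi}.
$$

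*Then there is a stage $s''>s$ such that, with $a'=M_{s''}$:*

*(a) $\big|\log|a/a'|-L\big|\le\omega$, $\ |X_{s''}|\le2|a'|$, and $v_{s''}\le10a'^2/(\rho^2Z)$;*

*(b) $Z\le W_{s''}/W_s\le2Z|a|(s'')^{1/4+3\xi}$;*

*(c) $|X_i|\le5|a|$ and $\int(p-p^*)^2d\mu_i\ge\rho^2a^2/2$ for $s\le i\le s''$.*

**Proof of Proposition 1.** We may assume $\tau_k<\tau<1/8$, so that $kL/\tau^2<1/(4\tau)-1$. Choose $\phi$ strictly between these two numbers. Then choose $k'>k$, $\omega\in(0,L)$ and $\xi$ such that, with $L'=L+\omega$,

$$
k'L'<\phi\tau^2,\qquad(1+\phi)\tau\le1/4-2\xi.
$$

We fix a small $a>0$ and then a large $s_0$.

*Reaching a settled stage.* Let $\bar\varepsilon_i$ be the weighted mean of the shocks. Let $S_i$ be $W_i$ times their weighted covariance with prices. Given the past, the two shocks of stage $i$ determine $(\bar\varepsilon_i,S_i)$ by an affine bijection; see (B1). They can therefore produce any fitted line. So there is a vector of shocks for which all fitted slopes $\hat\beta$ are positive,

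$$
\hat p_2=\cdots=\hat p_{s_0}=p^*+a,\qquad\bar\varepsilon_{s_0}=S_{s_0}=0.
$$

As $s_0\to\infty$, these histories have $M_{s_0}\to a$ and $v_{s_0}\to0$. Lemma A1, with $\zeta=0$, $F=3a/2$ and a fixed $j_0$, gives $|X_{s_0}|\le3a/2+o(1)$. By continuity and full support, for large $s_0$ there is a set of histories of positive probability on which:

- $a/2\le M_{s_0}\le2a$;
- stage $s_0$ is $M_{s_0}^{-\phi}$-settled;
- $|S_{s_0}|\le1$ and $|W_{s_0}\bar\varepsilon_{s_0}|\le1$.

Condition on such a history and apply the proof of Lemma A2 to the later shocks. The initial values add at most $1/W_i\le\kappa_i$ to $|\bar\varepsilon_i|$. They add the term $1/J_i\le i^{-1/2+o(1)}$ to the bound on $|S_i|/J_i$. Thus (A2) also holds conditionally, and $\mathcal G_{s_0}$ has conditional probability at least $1/2$. We work on this event.

*Iterating the cycle.* We construct stages $s_0<s_1<\cdots$. Write $A_l=-\log|M_{s_l}|$ and $Z_l=\exp(\phi A_l)$. The induction hypothesis is that $s_l$ is $Z_l$-settled and $A_0\le A_l\le\tau\log s_l$. It holds at $l=0$.

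The hypothesis implies $Z_l\le|M_{s_l}|s_l^{1/4-2\xi}$. Since $a$ is small, Lemma A4 applies and supplies $s_{l+1}$, with $0<A_{l+1}-A_l\le L'$. In particular $Z_{l+1}/Z_l$ is bounded. Because $\nu<1$ and $Z_l$ is large, part (a) shows that $s_{l+1}$ is $Z_{l+1}$-settled. By part (b),

$$
\frac{k'}2(\log s_{l+1})^2\ge\log W_{s_{l+1}}\ge\phi\sum_{j\le l}A_j\ge\frac\phi{L'}\int_{A_0}^{A_{l+1}}(A-L')\,dA.
$$

Therefore $A_{l+1}\le A_0+\sqrt{k'L'/\phi}\,\log s_{l+1}$. This is at most $\tau\log s_{l+1}$ when $s_0$ is large, which completes the induction.

For $s_l\le i\le s_{l+1}$, part (c) gives $\int(p-p^*)^2d\mu_i\ge c\,i^{-2\tau}$. Each period has mass at most $\kappa_i$ under $\mu_i$, so the stated inequality follows. The regret bound follows from (2). ∎

**Proof of Proposition 2.** For a logarithmic schedule, as $j\to\infty$ and uniformly in $i>j$,

$$
\log(W_i/W_j)=(1+o(1))\tfrac k2\big((\log i)^2-(\log j)^2\big). \tag{A3}
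$$

In particular, $W_i^\zeta/i$ is eventually increasing for every $\zeta>0$.

Since $y(1/4-y)<kL$ on $[0,\tau]$, we can choose small $\omega,\xi>0$ with $\tau<1/4-2\xi$ and

$$
(y+\omega)(1/4+3\xi-y)<k(L-3\omega)\qquad\text{for }0\le y\le\tau. \tag{A4}
$$

We show that there are constants $C,P$ such that, for all large $n$,

$$
|X_i|\le Ci^{-\tau}\quad\text{for all }i\ge n^P,\quad\text{on }\mathcal G_n. \tag{A5}
$$

As $\tau<\tau_k$ is arbitrary, (A2) and (A5) imply the proposition. Below we work on $\mathcal G_n$, and $o(1)$ refers to $n\to\infty$.

*Step 1: a crude rate.* Choose $B$ with $k\log B>1$. By (A3), $W_{\lfloor i/B\rfloor}/W_i\le1/i$ for large $i$. Lemma A1 with $\zeta=0$ gives

$$
|X_i|\le\sqrt{\bar\gamma}\max_{i/(2B)\le j<i}|X_j|+Ci^{-1/8},\qquad i\ge2Bn.
$$

Choose $0<y_0<\min\{\tau,1/16\}$ with $\sqrt{\bar\gamma}(2B)^{2y_0}<1$. Induction yields $|X_i|\le C(n/i)^{2y_0}$. Hence $|X_i|\le i^{-y_0}$ for $i\ge n^3$.

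*Step 2: a barrier can be crossed only at a settled stage.* For $i\ge n^4$, put

$$
y(i)=\min\Big\{\tau,\ y_0+\omega\log\frac{\log i}{\log n^4}\Big\},\qquad F(i)=i^{-y(i)},\qquad E_i=\max_{j\le i}|X_j|\Big(\frac{W_j}{W_i}\Big)^\zeta,
$$

where $\zeta\in(0,1/6]$ is chosen below. The derivative of $-\log F$ with respect to $\log i$ lies in $[0,y(i)+\omega]$. So $F(i)W_i^{\zeta/2}$ is increasing when $n$ is large. Step 1 and (A3) give $E_{n^4}\le F(n^4)$.

Fix a constant $Z\ge\max\{Z_0,2\}$ with $10/(\rho^2Z)\le Z^{-\nu}$. Suppose that $E_s\le F(s)$ but $E_{s+1}>F(s+1)$. Then $|X_{s+1}|>F(s+1)$. We claim that $s$ is $Z$-settled. Abbreviate $F=F(s)$.

Every price of a stage $j\le s$ lies within $(1+o(1))F(W_s/W_j)^\zeta$ of $p^*$. For $j>n$, this follows from $E_s\le F$, from $\eta_s=o(F)$, and from the monotonicity of $\eta_jW_j^\zeta$. For $j\le n$, the bound exceeds the length of the price interval.

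Comparing sums over stages with integrals gives

$$
|M_s|\le(1+o(1))F/(1-\zeta),\qquad v_s\le2F^2.
$$

Lemma A3 applies with $a=F$ and gives $X_{s+1}-X_s=o(F)$. Thus $|X_s|=(1+o(1))F$. Lemma A1 with $j_0=0$ now forces

$$
v_s\le C\bar\gamma^{1/(4\zeta)}F^2. \tag{A6}
$$

Take $\zeta$ small enough that $|\rho|/(1-\zeta)\le(1+|\rho|)/2$. Then $X_s-\rho M_s$ has the sign of $X_s$ and magnitude at least $cF$. By Lemma A3,

$$
-\kappa_{s+1}F\le F(s+1)-F(s)\le|X_{s+1}|-|X_s|\le-cg_{s+1}F+C\kappa_{s+1}F.
$$

Hence $g_{s+1}\le C\kappa_{s+1}$, and (A1) gives $z_{s+1}^2\le Cv_s$. Therefore $|X_s-M_s|\le C\sqrt{v_s}+o(F)$.

The constants here and in (A6) do not depend on $\zeta$. For a sufficiently small fixed $\zeta$, stage $s$ is thus $Z$-settled, with $F/2\le|M_s|\le2F$.

*Step 3: the path returns below the barrier.* Apply Lemma A4 a fixed number $\bar l$ of times with the same $Z$, obtaining $s=s_0<\cdots<s_{\bar l}$. Its hypotheses hold for large $n$, because $|M_{s_l}|\asymp F(s)$ and $\tau<1/4-2\xi$. By part (b),

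$$
\log(W_{s_{l+1}}/W_{s_l})\le(1/4+3\xi)\log s_{l+1}-y(s)\log s+O(1).
$$

With (A3), this first shows that $s_{l+1}/s_l$ is bounded. It then gives

$$
\log(s_{l+1}/s_l)\le(1/4+3\xi-y(s))/k+o(1).
$$

By (A4), $\log F$ falls by at most $L-2\omega$ in each cycle, whereas $\log|M_{s_l}|$ falls by at least $L-\omega$. Part (c) therefore gives

$$
|X_i|\le10\exp(L-\omega l)F(i),\qquad s_l\le i\le s_{l+1}.
$$

Each cycle multiplies $W$ by at least $Z$, and $FW^{\zeta/2}$ is increasing. Hence

$$
\frac{E_{s_{\bar l}}}{F(s_{\bar l})}\le\max_{0\le l<\bar l}10\exp(L-\omega l)\,Z^{-(\bar l-1-l)\zeta/2},
$$

which is at most $1$ for a large fixed $\bar l$.

We can now repeat Steps 2 and 3 at the next crossing. It follows that $|X_i|\le10\exp(L)F(i)$ for all $i\ge n^4$. Finally, $y(i)=\tau$ for $i\ge n^P$, where $P=4\exp((\tau-y_0)/\omega)$. This proves (A5). ∎

**Proof of Theorem 1.** One of the two prices of stage $j$ is at least $\delta_j/2$ from $p^*$. By (2), every demand function satisfies

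$$
R(\pi,2i)\ge c\,i\delta_i^2. \tag{A7}
$$

Under the premise of i.), balance gives $1/i\le\kappa_i\le C\delta_i^4=o((\log i)/i)$. The schedule is therefore regular, with $\log W_i=o((\log i)^2)$. Proposition 1 with $k=0$ gives $R(\pi,T)=T^{1-o(1)}$ for every curved demand function. In particular, no curved demand function can satisfy the premise.

Under the premise of ii.), the same argument gives regularity and $\limsup2\log W_i/(\log i)^2\le k$ for some finite $k$. Take $\lambda(p)=(1+dp)^{-\chi}$ with $\chi>1$, choosing $d$ so that $p^*=1/(d(\chi-1))$ is interior. Then $\gamma=\bar\gamma=(\chi+1)/(2\chi)<1$. As $\chi\downarrow1$, we have $k_*\to\infty$ and $\tau_k\to0$. Proposition 1 completes the proof. ∎

**Proof of Theorem 2.** Part i.) follows from (2), (A3) and Propositions 1 and 2. The lower bound in ii.) is (A7).

For the upper bound, first note that $\bar\kappa_n\le C\kappa_n$. Indeed, the terms with $j>n/2$ in its definition have $\kappa_{j-1}\le C\kappa_n$. The others total at most $C(\log n)^2w_{\lfloor n/2\rfloor}/W_n$, which is $o(\kappa_n)$ by (A3). The bound in Lemma A2 is therefore $C_q\delta_n$. By (2), it now suffices to prove $\mathbb EX_n^2\le C\delta_n^2$ for large $n$.

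Choose $\omega,\epsilon>0$ such that

$$
\sqrt{\bar\gamma}(1+2\omega)<1,\qquad96\epsilon^2\le\log(1/\bar\gamma),\qquad\epsilon':=k\epsilon^2/3<1.
$$

Put $n_0=\lceil n^{1-\epsilon'}\rceil$, $n_1=\lfloor n^{1-\epsilon'/2}\rfloor$ and $\Lambda_i=\log(W_n/W_i)$. For $n_0\le i\le n$, (A3) gives $\Lambda_i\ge(k/3)\log n\log(n/i)$. Since $\log(n/i)\le\epsilon'\log n$, we obtain

$$
n/i\le\exp(\epsilon\sqrt{\Lambda_i}),\qquad\delta_i\le C\delta_n\exp(\epsilon\sqrt{\Lambda_i}). \tag{A8}
$$

Define

$$
V=\max_{n_0\le i\le n}\frac{N_i+\delta_{i+1}}{\delta_n\exp(2\epsilon\sqrt{\Lambda_i})}.
$$

Applying Lemma A2 to each block $\{i:l\le\Lambda_i<l+1\}$ gives $\|V\|_4\le C\sum_{l\ge0}\exp(-\epsilon\sqrt l)\le C$.

For a large constant $Y_0$, let $Y\ge Y_0$ be minimal subject to $\omega\exp(2\epsilon\sqrt Y)\ge V$. Set $\Phi_i=\exp(4\epsilon\sqrt{\Lambda_i+Y})$. Then

$$
N_i+\delta_{i+1}\le\omega\delta_n\Phi_i\quad(n_0\le i\le n),\qquad\mathbb E\Phi_n^2\le C(1+\mathbb EV^4)\le C.
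$$

We claim that, outside an event of probability $O(1/n)$, we have $|X_i|\le\delta_n\Phi_i$ for $n_0\le i\le n$.

For $i\le n_1$, (A8) gives $\Phi_i\ge n^{2\epsilon'}$. Since $k>k_*$, we may use (A5) with $\tau=(1-\epsilon')/4$. Together with (A2), it gives $|X_i|\le Cn^{-1/4+\epsilon'/2}$ for all $i\ge n_0$, outside an event of probability $O(1/n)$. This proves the claim up to $n_1$.

For $i>n_1$ we use induction. The prices of a stage $j\in(n_0,i]$ lie within $(1+\omega)\delta_n\Phi_{j-1}\le(1+2\omega)\delta_n\Phi_j$ of $p^*$. By concavity of the square root,

$$
\Phi_j\le\Phi_i(W_i/W_j)^\zeta,\qquad\text{where }\zeta=8\epsilon^2/\log\Phi_i\le1/6.
$$

The choice of $\epsilon$ gives $\bar\gamma^{1/(4\zeta)}\le\Phi_i^{-3}$. Also $v_i\ge\delta_n^2/4$, and $W_{n_0}/W_i\le\delta_n^3$ by (A3). Lemma A1 with $j_0=n_0$ yields

$$
|X_i|\le\sqrt{\bar\gamma}(1+2\omega)\delta_n\Phi_i+C\delta_n\le\delta_n\Phi_i,
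$$

provided $Y_0$ is large. This proves the claim. Hence $\mathbb EX_n^2\le C\delta_n^2+O(1/n)\le C\delta_n^2$. ∎

**Remark A1 (linear demand).** If $\lambda$ is linear, then $X_i=0$ for all $i$. For $w_i=i$ we have $\bar\kappa_n\le C/n$. With $\delta_i=\bar\delta i^{-1/4}$, Lemma A2 and (2) give regret $O(\sqrt T)$.

**Remark A2 (batches).** The policy of BZ charges each of $\hat p_i$ and $\hat p_i+\delta_i$ for $I_i\asymp B^i$ periods, with $B>1$ and $\delta_i\asymp I_i^{-1/4}$. It fits only that batch. The chord identity in the proof of Lemma A1 and the first inequality in the proof of Lemma A2 give

$$
\|\hat p_{i+1}-p^*\|_2\le\bar\gamma\|\hat p_i-p^*\|_2+CI_i^{-1/4}.
$$

If $B<\bar\gamma^{-4}$, then $\|\hat p_i-p^*\|_2\le CI_i^{-1/4}$. Summing over batches gives regret $O(\sqrt T)$.

## B Proofs of Auxiliary Results

**Proof of Lemma A1.** For $p\ne\tilde p$, let $\alpha_{p\tilde p}-\beta_{p\tilde p}y$ be the chord of $\lambda$ through these two prices. Cauchy's mean value theorem gives

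$$
\frac{\alpha_{p\tilde p}}{2\beta_{p\tilde p}}=\frac12\,\frac{\tilde p/\lambda(\tilde p)-p/\lambda(p)}{1/\lambda(\tilde p)-1/\lambda(p)}=H(y)
$$

for some $y$ between $p$ and $\tilde p$.

By Jacobi's classical representation of least squares, $(\alpha_i,\beta_i)$ is the average of $(\alpha_{p\tilde p},\beta_{p\tilde p})$ under the probability measure $(p-\tilde p)^2\mu_i(dp)\mu_i(d\tilde p)/(2v_i)$. This can be checked by expanding the double integral. It gives the bounds on $\beta_i$. It also shows that $x_i$ is an average of the values $H(y)$, with the weights multiplied by $\beta_{p\tilde p}/\beta_i\le C$. Thus $X_i$ is bounded.

Since $|H(y)-p^*|\le\bar\gamma|y-p^*|$, for any $d>0$ we have

$$
|X_i|\le\bar\gamma d+\frac C{v_i}\int_{|p-p^*|>d}|p-p^*|^3d\mu_i.
$$

Take $d=F/\sqrt{\bar\gamma}$. Stages up to $j_0$ contribute at most $CW_{j_0}/W_i$ to the integral. A later stage contributes only if $W_j/W_i\le\epsilon:=\bar\gamma^{1/(2\zeta)}$. Such stages contribute at most $F^3\int_0^\epsilon y^{-3\zeta}dy\le2F^3\sqrt\epsilon$ in total. ∎

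**Proof of Lemma A2.** Use $\bar\varepsilon_i$ and $S_i$ as defined in the proof of Proposition 1. The shocks change the fitted slope by $S_i/J_i$, and the fitted value at $m_i$ by $\bar\varepsilon_i$. Since $\beta_i$ is bounded away from zero and $N_i$ is bounded,

$$
N_i\le C\big(|\bar\varepsilon_i|+|S_i|/J_i\big).
$$

The covariance recursion gives

$$
\begin{aligned}
S_i&=\mathcal M_i-\sum_{2\le j\le i}w_j(1-\kappa_j)z_j\bar\varepsilon_{j-1},\\
\mathcal M_i&=\sum_{j\le i}w_j\Big[(1-\kappa_j)z_j\frac{\varepsilon_{2j-1}+\varepsilon_{2j}}2+\delta_j\frac{\varepsilon_{2j}-\varepsilon_{2j-1}}4\Big].
\end{aligned}\tag{B1}
$$

For $j\le n$, the coefficients of the two shocks of stage $j$ are predictable, and their squares sum to at most $w_n(J_j-J_{j-1})$. Hence $\exp(\pm s\mathcal M_i-s^2\sigma^2w_nJ_i/2)$, $i\le n$, are supermartingales. By the maximal inequality, with probability at least $1-2\exp(-y)$,

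$$
|\mathcal M_i|\le s\sigma^2w_nJ_i/2+y/s\qquad\text{for all }i\le n.
$$

For $n'\le i\le n$ we have $J_i\ge W_n\delta_n^2/16$. Taking $s=(w_nW_n\delta_n^2)^{-1/2}$ gives $|\mathcal M_i|/J_i\le C(1+y)\sqrt{\kappa_n}/\delta_n$ on this range. This yields the required moment bound for the martingale term.

By Cauchy–Schwarz and (A1), the other term of $S_i$, divided by $J_i$, is at most

$$
\frac4{\delta_n}\Big(W_n^{-1}\sum_{j=2}^nw_j\bar\varepsilon_{j-1}^2\Big)^{1/2}.
$$

Since $\sum_{l\le j}w_l^2\le w_jW_j$, we have $\|\bar\varepsilon_j\|_q\le C_q\sqrt{\kappa_j}$. Minkowski's inequality then bounds the $L^q$ norm of the last display by $C_q\sqrt{\bar\kappa_n}/\delta_n$. Finally, Doob's inequality for the martingale $W_i\bar\varepsilon_i$ gives $\|\max_{n'\le i\le n}|\bar\varepsilon_i|\|_q\le C_q\sqrt{\kappa_n}$. ∎

**Proof of Lemma A3.** Changing the unit of demand does not affect prices, so assume $2|\lambda'(p^*)|=p^*$. Then $\lambda''(p^*)=\gamma$ and $r''(p^*)=-(1-\gamma)p^*$.

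Drop the index $i$, and mark the state after stage $i+1$ with a superscript $+$. The symbols $\kappa,\delta,z,b,g$ refer to stage $i+1$. Since $x$ is interior, both new prices lie within $\eta=\eta_i$ of $x$. Put

$$
u=x-m,\qquad f=\lambda-\ell,\qquad e=f(x),\qquad G=f'(x).
$$

Note that $|z-u|\le\eta$, $\delta\le\eta$ and $\delta^2\le4v$.

Let $\bar f$ and $\psi$ be the averages of $f(p)$ and $(p-m^+)f(p)$ over the two new prices. Since $f$ is orthogonal to affine functions under $\mu$,

$$
\ell^+(y)-\ell(y)=\kappa\Big[\bar f+\frac{(y-m^+)\psi}{v^+}\Big],\qquad\psi=(1-\kappa)z\bar f+\frac{\delta^2}4\big(G+O(\eta)\big). \tag{B2}
$$

From $\int f\,d\mu=0$ we get $f(m)=O(v)$. Thus $\beta=\ell(m)/(2x-m)=p^*/2+O(a)$, which gives $G=O(a)$ and $e=O(a^2)$. By (B2), $\beta^+=\beta+o(1)$. Because $\ell(2x)=0$, we have $2\beta^+(x^+-x)=(\ell^+-\ell)(2x)$. Hence

$$
x^+-x=(1+o(1))\kappa\psi/v^++O(\kappa\bar f). \tag{B3}
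$$

The identity $r'(x)=e+xG$ gives

$$
G=-(1-\gamma)X+o(a),\qquad G-\gamma u/2=-\theta(X-\rho M)+o(a). \tag{B4}
$$

For $|y-x|\le\eta$, expanding $f(m)$ around $y$ now gives

$$
f(y)=-(y-m)\big[\theta(X-\rho M)+o(a)\big]+O(v). \tag{B5}
$$

Since $\bar f=f(m+z)+O(\delta^2)$, it follows that $\bar f=O(|z|+v)$. Also $\delta^2|u|\le4v|z|+o(a)b$. Substituting (B4) and (B5) into (B2) gives

$$
\psi=-b\big[\theta(X-\rho M)+o(a)\big]+O(|z|v).
$$

Insert this in (B3) and use $g=\kappa b/v^+$. ∎

**Proof of Lemma A4.** It suffices to prove that the conclusions eventually hold along any sequence of instances with $Z\to\infty$ and $a\to0$. Along such a sequence, $s\to\infty$ and

$$
\eta_i\le|a|\,i^{-\xi}/Z\qquad\text{for }i\ge s. \tag{B6}
$$

Asymptotic notation refers to this sequence and is uniform over the stages considered. We keep the notation of the preceding proof.

*Step 1: the jump.* Let $K=\log Z$, and let $s'$ be the first stage with $J_{s'}\ge KJ_s$. Then $J_{s'}\le2KJ_s$, so $v_i\le2Kv_s=o(a^2)$ on $[s,s']$. We use $\sum_{i>s}w_i/(W_iW_{i-1})\le1/W_s$. Together with (A1) and Cauchy–Schwarz, it gives

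$$
\sum_{s<i\le s'}\kappa_i|z_i|\le\sqrt{4Kv_s}=o(a),\qquad\sum_{s<i\le s'}\kappa_iv_{i-1}\le2Kv_s=o(a).
$$

Thus $M_i=a+o(a)$ on $[s,s']$.

For small $g$ we have $1-\theta g\le(1-g)^{1/2}$. As long as $|X|\le5|a|$, Lemma A3 applies, and iterating it gives

$$
|X_i-\rho a|\le3|a|(J_s/J_i)^{1/2}+o(a).
$$

Here the errors $g\cdot o(a)$ are absorbed by the contraction, and the other errors were summed above. The bound keeps $|X_i|\le5|a|$ on all of $[s,s']$. At $s'$, using (B5), we obtain

$$
X_{s'}=\rho a+o(a),\qquad u_{s'}=(\rho-1)a+o(a),\qquad e_{s'}=o(a^2). \tag{B7}
$$

*Step 2: the jump is not late.* We show that

$$
W_{s'}/W_s\le|a|(s')^{1/4+3\xi}. \tag{B8}
$$

Suppose not. Let $i_1$ be the first stage with $W_{i_1}\ge W_{s'}/2$. Then $i_1>s$. Also $i_1\ge s'/2$, because $W_i/i$ is nondecreasing. Over the steps from $i_1$ to $s'$ we have

$$
\sum\kappa\ge1/3,\qquad v\le4Kv_sW_s/W_{s'}\le|a|(s')^{-1/4-3\xi}\le\delta.
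$$

Take $\eta=\eta_{i_1}$. We have $b\ge c\delta(|z|+\delta)$ and $|u|+\eta\le(2\eta/\delta)(|z|+\delta)$. Therefore

$$
|a|g\ge\kappa(s')^{3\xi-o(1)}(|z|+\delta)\ge\kappa(s')^{\xi}(|u|+\eta). \tag{B9}
$$

By the first inequality, both $m^+-m$ and the last error in Lemma A3 are $o(a)g$. Put $U=-u\,\mathrm{sgn}(a)$ and $U_0=(1-\rho)|a|/2$. Then

$$
U^+-U=g\big[\theta(2U_0-U)+o(a)\big].
$$

The steps of $U$ are $o(a)$. So $U$ increases until it reaches $U_0$, and it never falls below $U_0$ afterwards.

While $U<U_0$, (B9) gives $U^+-U\ge c\kappa(s')^\xi(|U|+\eta)$. Since $\kappa(s')^\xi\to0$, the function $\int_0^Udy/(|y|+\eta)$ increases by at least $c\kappa(s')^\xi$ at each such step. Its range has length $O(\log s')$. These steps therefore have $\sum\kappa=o(1)$.

When $U\ge U_0$, (B9) gives $g\ge c\kappa(s')^\xi$. But

$$
\sum g\le\log(J_{s'}/J_{i_1})\le\log(2v_{s'}/v_{i_1})=O(\log s').
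$$

So these steps also have $\sum\kappa=o(1)$. This contradicts $\sum\kappa\ge1/3$ and proves (B8).

*Step 3: the plateau.* Let $s''$ be the first stage with $W_{s''}\ge ZW_{s'}$. Then $W_{s''}\le2ZW_{s'}$, and (B8) gives (b). Now take $\eta=\eta_{s'}$, and put

$$
y_i=W_i/W_{s'},\qquad Q_i=u_i^2+v_i=\int(p-x_i)^2d\mu_i,\qquad\Pi_i=W_i^2v_i.
$$

By (B7), $Q_{s'}\sim(1-\rho)^2a^2$. Choose $\epsilon\to0$ so slowly that $|X_{s'}-\rho a|/|a|$, $|e_{s'}|/a^2$ and $(s')^{-\xi/2}$ are all $o(\epsilon)$. We prove by induction on $i\in[s',s'']$ that

$$
|X_i-\rho a|\le\epsilon|a|,\qquad\tfrac12\le y_iQ_i/Q_{s'}\le2,\qquad|e_i|\le\epsilon Q_i. \tag{B10}
$$

These hold at $s'$. Suppose they hold up to the current stage. Then $Q\asymp a^2/y$, and (B6) gives $\eta|a|=O((s')^{-\xi}Q)$.

Expand $f$ around $x$ in the identity $\int f\,d\mu=0$. For prices within $\sqrt{|a|}$ of $p^*$, the Taylor remainder is $(\gamma/2+o(1))(p-x)^2$. All other prices were charged by stage $s'$ and satisfy $(p-x)^2\le2(p-m_{s'})^2$. They contribute $O(v_{s'}/y)=o(Q)$. Hence

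$$
Gu=e+(\gamma/2+o(1))Q=(\gamma/2+o(1))Q. \tag{B11}
$$

Since $\gamma\ne0$, (B4) gives $|G|\asymp|a|$. Thus $|u|\asymp Q/|a|$ and $\eta=o(u)$. It follows that $z\sim u$, $b\sim u^2$, and

$$
h:=1-\Pi/\Pi^+=1-(1-\kappa)(1-g)\sim\kappa Q/v,\qquad h\to0.
$$

Also $\bar f=e+O(\eta a)$, so (B2) gives $\psi=u[(1+o(1))e+O(\eta a)]$. Because $|u|/v\ge c/|a|\to\infty$, (B3) becomes

$$
x^+-x=\frac{\kappa u}v\big[(1+o(1))e+O(\eta a)\big],\qquad|x^+-x|\le Ch\big(|e|/|a|+\eta\big)=o(u). \tag{B12}
$$

Write $e^+=f(x^+)-(\ell^+-\ell)(x^+)$. By (B11) and (B12),

$$
f(x^+)=e+h\big[(\gamma/2+o(1))e+O(\eta a)\big].
$$

By (B2) and $x^+-m^+\sim u$,

$$
(\ell^+-\ell)(x^+)=h\big[(1+o(1))e+O(\eta a)\big].
$$

Subtracting gives the key recursion

$$
e^+=\big(1-(\theta+o(1))h\big)e+O(h\eta a).
$$

Its coefficient lies between $0$ and $(1-h)^{\theta_0}$. Hence, up to and including the next stage $i$,

$$
|e_i|\le|e_{s'}|(\Pi_{s'}/\Pi_i)^{\theta_0}+O(\eta a). \tag{B13}
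$$

We now check the three parts of (B10) at that stage.

First, telescoping gives $\sum h(\Pi_{s'}/\Pi)^{\theta_0}\le1/\theta_0$. Also $\sum h\le\log(\Pi_i/\Pi_{s'})=O(\log s')$, since $Z\le s'$ and $v_{s'}\ge\delta_{s'}^2/4$. By (B12) and (B13),

$$
\sum|x^+-x|\le C|e_{s'}|/|a|+C\eta\log s'=o(\epsilon a).
$$

This proves the first part.

Second, $Q^+=(1-\kappa)Q+O(\kappa\eta^2)+O(|u||x^+-x|)$. Therefore

$$
\Big|\log\frac{y_iQ_i}{Q_{s'}}\Big|\le C\sum\Big(\frac{\kappa\eta^2}Q+\frac{|x^+-x|}{|a|}\Big)\le\frac{C\eta^2Z}{a^2}+o(1)=o(1).
$$

This proves the second part.

Third, $\mu_i$ is a mixture of two measures. One is $\mu_{s'}$, with mass $1/y_i$ and mean $p^*+a+o(a)$. The other is supported within $o(a)$ of $p^*+\rho a$. Thus $v_i\ge ca^2(y_i-1)/y_i^2$. Since $v_{s'}\le2Ka^2Z^{-\nu}$,

$$
\Pi_i/\Pi_{s'}\ge\max\{1,\ c(y_i-1)Z^\nu/K\}.
$$

Treating $y_i\le2$ and $2<y_i\le2Z$ separately in (B13), we obtain

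$$
\frac{|e_i|}{Q_i}\le C\frac{|e_{s'}|}{a^2}\Big(1+K^{\theta_0}Z^{1-\theta_0-\nu\theta_0}\Big)+O\big((s')^{-\xi}\big)=o(\epsilon),
$$

because $\nu\theta_0>1-\theta_0$. This completes the induction.

At $s''$, (B10) gives $Q_{s''}\le9a^2/Z$. So $X_{s''}$ and $M_{s''}$ both equal $\rho a+o(a)$, and (a) follows. On $[s,s']$, part (c) follows from Step 1. On $[s',s'']$, it follows from (B10) and the mixture description of $\mu_i$. ∎
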